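# Finite-Sample Limits of Data Aggregation in Gaussian Linear Demand Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer with short sales histories can let items share coefficients, grouping the items differently for each feature. Cohen, Zhang, and Jiao (2022) derive the resulting prediction error for a fixed catalog whose histories grow without bound. We study how far this result extends to finite histories, for linear demand with independent standard Gaussian features and Gaussian noise. First, every item has finite minimax error if and only if the pooled model remains identified after any two observations are deleted. Second, let $m_i$ be the history length of item $i$, and let $T_i$ be the error given by an explicit fixed-point equation. If this equation has a solution and $\kappa=\max_i(1+T_i)^2/m_i<1/3$, then the minimax excess error of item $i$, in units of the noise variance, lies between $T_i/(1+2\kappa)$ and $T_i/(1-3\kappa)$. There is no further dependence on the numbers of items, features, or clusters. The lower bounds apply to every prediction method, whereas the upper bounds assume a known cluster structure. Our main tool is an inequality that bounds the expected inverse Gram matrix by a ratio of matching counts.

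*Key words*: demand prediction, data aggregation, minimax lower bound, inverse Wishart, matchings

## 1. Introduction

A retail demand model may have hundreds of features and only a year of weekly sales per stock-keeping unit (SKU). Such a model cannot be estimated one item at a time. Cohen, Zhang, and Jiao (2022), hereafter CZJ, propose to estimate each feature at its own level. Its coefficient may be common to all items, common within clusters, or specific to each SKU, and the clusters may change from one feature to the next.

CZJ quantify the value of this pooling with a simple formula (their Proposition 6 and Eq. (60)). Let $S_i$ be the set of coefficients used by item $i$, and let $M_u$ be the number of observations that involve coefficient $u$. The excess generalization error of the pooled estimator for item $i$ is asymptotic to $\sigma^2\rho_i$, where
$$\rho_i=\sum_{u\in S_i}\frac1{M_u}.\tag{1}$$
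The guarantee for their Data Aggregation with Clustering (DAC) algorithm approaches this value as its significance level vanishes.

In this limit the catalog is fixed and all histories grow, so each item could eventually be estimated on its own. Pooling matters most when this is impossible. We ask how much of the benefit in Eq. (1) any method can deliver in that case.

### 1.1. Main Results and Contributions

We consider linear demand with independent standard Gaussian features and Gaussian noise. Our lower bounds concern the worst case over the coefficients and hold even if the cluster structure is known. Our upper bounds concern pooled least squares with known structure.

**The exact data requirement.** All items have finite minimax error if and only if every nonempty set of coefficients appears in at least two more observations than it has members (Proposition 2).

**A lower bound for every structure.** An observation is less informative about one coefficient when the other coefficients of its item are uncertain. Proposition 3 turns this effect into a non-asymptotic lower bound for each item.

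**An inverse Wishart inequality for overlapping clusters.** Remove two observations from each item, and count the ways to assign the coefficients to distinct observations that involve them. When such an assignment exists, a ratio of two of these counts bounds the expected variance of each coefficient (Proposition 4). Equality holds when nothing is pooled.

**A finite-sample formula.** When a fixed-point equation predicts bounded errors, our bounds agree to within a factor $1+O(1/\min_i m_i)$, for any numbers of items and features (Proposition 5). For equal histories and equal-sized clusters with $\rho_i<1$, the formula replaces $\rho_i$ by $\rho_i/(1-\rho_i)$, however the clusters overlap.

### 1.2. Related Literature

Our work draws on three streams of literature.

*Pooling across tasks.* Duan and Wang (2023) and Li and Li (2026) obtain error rates for multitask estimation with unknown sharing patterns, up to constant or logarithmic factors. We take the pattern as given and seek the error of each item with its leading constant.

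*Random-design least squares.* For a single item with $m\ge d+2$ observations and $d$ Gaussian features, the excess error is $\sigma^2d/(m-d-1)$ (Breiman and Freedman 1983). Mourtada (2022) expresses the minimax error through the expected inverse Gram matrix, and our Proposition 1 repeats that argument. His upper bounds require identically distributed rows with a small-ball property in every direction. Here, each row vanishes on all the coefficients that its item does not use.

*Random matrices with a variance profile.* Our fixed-point equation is the standard deterministic equivalent at zero regularization (Hachem et al. 2007, Alt et al. 2017). Closest to our work, Huang et al. (2026) relate the singularities of such equations to Hall-type conditions on the zero pattern and use them to explain multiple descent. Rudelson and Zeitouni (2016), Cook (2018), and Bandeira et al. (2023) bound extreme singular values, with a necessary dependence on the matrix size. To our knowledge, these results give neither an exact criterion for the unregularized inverse to be integrable nor bounds on its expectation that are free of the matrix size.

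Our proofs use the matching recursions of Heilmann and Lieb (1972) and the barrier method of Marcus et al. (2015, 2022). Matching counts are expected determinants (Godsil and Gutman 1981), and ratios of expected determinants give exact errors for determinant-weighted designs (Dereziński et al. 2020). The new step is an inequality between the actual Gaussian design and these ratios.

**Structure of the paper.** Section 2 presents the model. Sections 3 and 4 give the lower and upper bounds, Section 5 combines them, and Section 6 concludes. The proofs are in the appendices.

## 2. Model

There are $n$ items and $d$ features. For each feature $l$, the items are partitioned into $k_l$ nonempty clusters. The cases $k_l=1$ and $k_l=n$ are the aggregate and SKU levels. Each feature-cluster pair has its own coefficient, so the set $\mathcal U$ of coefficients has $d_x=\sum_l k_l$ elements. Item $i$ uses a set $S_i\subseteq\mathcal U$ of $d$ coefficients. We write $i\sim u$ if $u\in S_i$, and $g(S_i)=\sum_{u\in S_i}g_u$ for a vector $g$.

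Item $i$ has $m_i\ge1$ observations
$$Y_{i,j}=\sum_{u\in S_i}X^u_{i,j}\beta_u+\epsilon_{i,j},\qquad j=1,\dots,m_i,$$
where all the variables $X^u_{i,j}\sim N(0,1)$ and $\epsilon_{i,j}\sim N(0,\sigma^2)$ are independent. This is the Gaussian case of the setting in Proposition 6 of CZJ. The pooled design matrix $X$ has one row per observation and one column per coefficient. The rows of item $i$ vanish outside $S_i$.

For $U\subseteq\mathcal U$, let $m(U)=\sum_{i:S_i\cap U\neq\emptyset}m_i$ be the number of observations that involve $U$. Thus, $M_u=m(\{u\})$. The matrix $X$ has full column rank almost surely if and only if its columns can be matched to distinct rows that involve them (Edmonds 1967). By Hall's theorem, this means that
$$m(U)\ge|U|\quad\text{for all }U\subseteq\mathcal U.\tag{2}$$
We assume (2) throughout, since the model is otherwise not identified.

Let $\mathrm{GE}_i(\pi)$ be the mean squared error of a prediction method $\pi$ on a new observation of item $i$, averaged over the training data. We define
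$$R_i=\inf_\pi\sup_{\beta\in\mathbb R^{\mathcal U}}\frac{\mathrm{GE}_i(\pi)-\sigma^2}{\sigma^2},\qquad v_u=\mathbb E\big[(X'X)^{-1}\big]_{uu}\in(0,\infty].$$
The method $\pi$ may use the cluster structure, so a lower bound on $R_i$ also applies to the worst-case error of DAC. As in CZJ, Agg denotes least squares on the pooled design.

**Proposition 1.** *We have $R_i=\sum_{u\in S_i}v_u\ge\rho_i$. The estimator* Agg *attains $R_i$ for all items simultaneously.*

## 3. Limits to the Benefits of Pooling

We first determine when prediction with finite error is possible. Define the *surplus* of coefficient $u$ as
$$s_u=\min_{U\ni u}\big(m(U)-|U|\big).$$

**Proposition 2.** *The following statements hold.*

*(a) If $s_u\le1$, then $v_u=\infty$. Otherwise, $v_u\ge1/(s_u-1)$.*

*(b) For $q>0$, the $q$th moment of $[(X'X)^{-1}]_{uu}$ is finite if and only if $2q<s_u+1$. In particular, $R_i<\infty$ if and only if $s_u\ge2$ for all $u\in S_i$.*

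Hence, all items have finite error exactly when (2) survives every deletion of up to two observations. For a single item, this is the classical condition $m\ge d+2$.

The next bound accounts for the uncertainty that passes from one cluster to another through their common items.

**Proposition 3.** *Suppose that $g\in(0,\infty)^{\mathcal U}$ satisfies*
$$\frac1{g_u}\ge\Psi_u(g):=1+\sum_{i\sim u}\left(1+\frac{m_i-1}{1+g(S_i)}\right)\quad\text{for all }u.\tag{3}$$
*Then $v_u\ge g_u$ for all $u$, and $R_i\ge g(S_i)$ for all $i$.*

## 4. Guarantees for the Aggregate Estimator

Let $a\in\mathbb Z_{\ge0}^n$, and give item $i$ a set of $a_i$ labeled slots. For $U\subseteq\mathcal U$, let $Z(U,a)$ be the number of ways to assign the coefficients in $U$ to distinct slots, where $u$ may only take a slot of an item $i\sim u$. We set $Z(\emptyset,a)=1$, write $U-u$ for $U\setminus\{u\}$, and denote the $i$th unit vector by $e_i$.

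**Proposition 4.** *Let $a_i=(m_i-2)_+$.*

*(a) If $Z(\mathcal U,a)>0$, then*
$$v_u\le\frac{Z(\mathcal U-u,a)}{Z(\mathcal U,a)}\quad\text{and}\quad\mathrm{GE}_i(\mathrm{Agg})\le\sigma^2\,\frac{Z(\mathcal U,a+e_i)}{Z(\mathcal U,a)}.\tag{4}$$

*(b) Suppose that $g\in(0,\infty)^{\mathcal U}$ satisfies*
$$\frac1{g_u}\le\sum_{i\sim u}\frac{(a_i-1)_+}{1+g(S_i)}\quad\text{for all }u.\tag{5}$$
*Then $Z(\mathcal U,a)>0$ and $v_u\le g_u$ for all $u$.*

*(c) Suppose instead that the feature vectors of item $i$ are $N(0,\Sigma_i)$, with $\gamma I\preceq\Sigma_i\preceq I$ for some $\gamma>0$. Then (a) and (b) hold with $a_i=\lfloor\gamma(m_i-2)_+\rfloor$.*

When all features are at the SKU level, the first ratio in (4) equals $1/(m_i-d-1)$, which is the exact inverse Wishart mean. Thus, part (a) holds with equality, and the charge of two observations per item cannot be reduced.

In the same example, the smallest eigenvalue of $X'X$ tends to zero as $n$ grows with $m_i$ and $d$ fixed. A bound on that eigenvalue could therefore not deliver Proposition 4.

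## 5. A Finite-Sample Formula for the Generalization Error

Conditions (3) and (5) are both perturbations of the equation
$$\frac1{g_u}=\sum_{i\sim u}\frac{m_i}{1+T_i},\qquad T_i=g(S_i).\tag{6}$$

**Proposition 5.** *The following statements hold.*

*(a) Eq. (6) has a positive solution if and only if $m(U)>|U|$ for all nonempty $U$. The solution is then unique.*

*(b) Let $(g,T)$ solve Eq. (6), and let $\kappa=\max_i(1+T_i)^2/m_i$. Then, for every item $i$,*
$$\frac{T_i}{1+2\kappa}\le R_i\le\frac{T_i}{1-3\kappa},\tag{7}$$
*where the upper bound requires $\kappa<1/3$.*

*(c) Let $\rho_i^-$ be the value of Eq. (1) when every history length $m_{i'}$ is replaced by $(m_{i'}-3)_+$. If $\rho^-:=\max_i\rho_i^-<1$, then*
$$\rho_i\le R_i\le\frac{\rho_i^-}{1-\rho^-}.\tag{8}$$

Eq. (1) counts every observation in a cluster at full value. Eq. (6) divides each observation by $1+T_i$, the predicted generalization error of its item in units of $\sigma^2$. An item that is hard to predict is therefore also a poor source of information for the others.

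For bounded $T_i$, the order of the relative error in (7) is the best possible. Indeed, with only SKU-level features, $T_i=d/(m_i-d)$ and $R_i=d/(m_i-d-1)$.

**Example 1 (Balanced clusters).** Suppose that $m_i=m$ and that every cluster of feature $l$ has $n/k_l$ items. The partitions may overlap arbitrarily. Then $\rho_i=\rho:=d_x/(nm)$. If $\rho<1$, Eq. (6) is solved by $g_u=1/((1-\rho)M_u)$. Proposition 5 gives
$$\frac{d_x}{nm-d_x}\left(1+\frac2{m(1-\rho)^2}\right)^{-1}\le R_i\le\frac{d_x}{n(m-3)-d_x},$$
where the upper bound requires a positive denominator.

Thus, $m>d_x/n+3$ observations per item suffice for finite error, whereas $m>d_x/n$ is necessary by Proposition 2. Along models with $m\to\infty$ and $\rho<1$ fixed, $R_i/\rho_i\to1/(1-\rho)$, so the inflation factor in (8) is sharp.

As an illustration, take 1,000 items, 52 weeks, and 200 features with 100 clusters each. No item can be estimated on its own. Eq. (1) predicts an excess error of $0.385\sigma^2$, whereas the minimax value lies between $0.567\sigma^2$ and $0.690\sigma^2$.

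**Example 2 (Saturated neighbors).** The maximum over items in (8) cannot be replaced by the item's own value. Take $d-1$ aggregate-level features and one SKU-level feature. Let $m_1\ge d+2$, and let every other item have one observation. As $n\to\infty$, we have $\rho_1\to1/m_1$. However, each of the other observations is absorbed by its own SKU-level coefficient, so $R_1=d/(m_1-d-1)$ for every $n$. Eq. (1) predicts an improvement by a factor of at least $d$, and no method achieves any improvement in the worst case. The same absorption occurs with $d-4$ aggregate-level features, four SKU-level features, and four observations for each other item. In that case $\rho_1^-\to4/(m_1-3)$, so $R_1>\rho_1^-/(1-\rho_1^-)$ for $d>4$ and large $m_1$ and $n$.

## 6. Conclusion

In the Gaussian linear model, the formula of CZJ is a lower bound on the minimax error at every sample size. With known clusters, it is nearly attained when the histories are long in absolute terms and the formula is small for all items. The histories may still be much shorter than the number of features. When the formula is not small, Eq. (6) gives the correction with the accuracy stated in (7).

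Three questions remain open. Our upper bounds do not include the cost of learning the clusters, and they rely on Gaussian features. In addition, condition (5) gives no credit to items with three or fewer observations, although Proposition 2 covers such items.

## Appendix A: Standard Tools

### A.1. Harmonic Means

For a random variable $V\ge0$, let $\operatorname{hm}(V)=1/\mathbb E[1/V]$, with $1/\infty=0$. For any $V,W\ge0$, possibly dependent,
$$\operatorname{hm}(V+W)\ge\operatorname{hm}(V)+\operatorname{hm}(W).\tag{9}$$
To see this, take expectations in $1/(V+W)\le\theta^2/V+(1-\theta)^2/W$ and minimize over $\theta\in[0,1]$. We also recall that $\operatorname{hm}(\chi_k^2)=(k-2)_+$.

### A.2. Real Stable Polynomials

A real polynomial $P$ is *real stable* if it has no zero whose coordinates all have positive imaginary part. A real point $z$ is *above the roots* of $P$ if $P(z+y)>0$ for all $y\ge0$. Let $\Phi_u^P=\partial_uP/P$. We use the following facts for real stable $P$ and any direction $\delta\ge0$.

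- **(F1)** The polynomial $(1+\partial_\delta)P$ is real stable. For real $z$, the polynomial $t\mapsto P(z+t\delta)$ is real-rooted or identically zero (Borcea and Brändén 2010).
- **(F2)** If $z$ is above the roots of $P$, then $t\mapsto\Phi_u^P(z+t\delta)$ is nonnegative, nonincreasing, and convex on $[0,\infty)$ (Marcus et al. 2015, Section 5, applied to $(z,t)\mapsto P(z+t\delta)$). In particular, $z$ is also above the roots of $(1+\partial_\delta)P$.
- **(F3)** If nonempty, the set of points above the roots is a connected component of $\{P\ne0\}$. It is a slice of the hyperbolicity cone of the homogenization of $P$ (Gårding 1959, Borcea and Brändén 2010).

The next lemma is the univariate barrier estimate of Marcus et al. (2022). We include its short proof.

**Lemma 1.** *Let $f$ be real-rooted and positive on $[x,\infty)$, with $f'(x)/f(x)\le\bar T$. Let $c=1/(1+\bar T)$. Then $f+f'$ is positive on $[x-c,\infty)$, and its logarithmic derivative at $x-c$ is at most $\bar T$.*

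*Proof.* Let $b_k>0$ be the reciprocal distances from $x$ to the roots, so that $B=\sum_kb_k\le\bar T$. Since $cb_k<1$, all the roots lie below $x-c$, which gives positivity.

Put $w_k=b_k/(1-cb_k)=b_k+cb_kw_k$ and $J=\sum_kb_kw_k$. The logarithmic derivative of $f+f'$ at $x-c$ is
$$B+cJ-\frac{\sum_kw_k^2}{1+B+cJ}.$$
This is at most $B$, because $c(1+B)\le1$ and the Cauchy–Schwarz inequality give
$$cJ(1+B+cJ)\le J+c^2B\sum_kb_kw_k^2\le J+c\sum_kb_kw_k^2=\sum_kw_k^2.\qquad\square$$

## Appendix B: Proofs of Statements

We write $x_r'$ for row $r$ of $X$. Recall that $1/[(X'X)^{-1}]_{uu}$ is the squared distance from column $u$ to the span of the other columns.

### Proof of Proposition 1

Given $X$, the estimator Agg is unbiased with covariance $\sigma^2(X'X)^{-1}$. Its excess error is therefore $\sigma^2\sum_{u\in S_i}v_u$ for every $\beta$.

Under the prior $\beta\sim N(0,\sigma^2\lambda^{-1}I)$, the posterior covariance is $\sigma^2(X'X+\lambda I)^{-1}$. Every method thus has worst-case excess error at least $\sigma^2\sum_{u\in S_i}\mathbb E[(X'X+\lambda I)^{-1}]_{uu}$. Monotone convergence as $\lambda\downarrow0$ gives the formula for $R_i$.

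Finally, $[(X'X)^{-1}]_{uu}\ge1/(X'X)_{uu}$, so Jensen's inequality gives $v_u\ge1/M_u$. □

### Proof of Proposition 2

Let $G=(X'X)^{-1}$.

**Part (a).** Choose a set $U\ni u$ that attains $s_u$. Its columns lie in a coordinate subspace of dimension $m(U)$. Within this subspace, the orthogonal complement of the columns in $U-u$ has dimension $s_u+1$ almost surely.

Column $u$ is independent of those columns and is centered Gaussian with covariance at most $I$. The squared norm of its projection on the complement is at least $1/G_{uu}$. Hence, $1/G_{uu}$ is stochastically dominated by $\chi^2_{s_u+1}$. This proves part (a). It also shows that $\mathbb E[G_{uu}^q]=\infty$ when $2q\ge s_u+1$.

**Part (b).** It remains to bound the tail of $G_{uu}$. Here, $C$ may depend on the structure, the history lengths, and the integer $L$ below, but not on $t$. For integers $t\ge2$ and $L\ge1$, let $\mathcal E(u,t,L)$ be the event that some vector $b$ satisfies
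$$\|Xb\|_2\le1,\qquad b_u=t,\qquad\|b\|_\infty\le t^L.$$

• **Step 1.** *We have $\mathbb P[\mathcal E(u,t,L)]\le Ct^{-(s_u+1)}(\log t)^{d_x}$.*

Round $b$ toward zero to obtain an integer vector $z$. Then $z_u=t$, and $|x_r'z|\le1+\|x_r\|_1$ for every row $r$.

Now fix $z$, and let $\ell_w$ be the least nonnegative integer with $|z_w|\le2^{\ell_w}$. Consider a row $r$ of item $i$ with $\|z_{S_i}\|_2\ge2\sqrt d$. Decompose $x_r$ into its standard normal component $\xi$ along $z_{S_i}$ and an independent remainder $x_r^\perp$. The row condition implies
$$|\xi|\le2\big(1+\sqrt d\,\|x_r^\perp\|_2\big)/\|z_{S_i}\|_2.$$
Its probability is therefore at most $C\,2^{-\max_{w\in S_i}\ell_w}$. After enlarging $C$, the same bound holds when $\|z_{S_i}\|_2<2\sqrt d$.

The rows are independent, and at most $C\prod_{w\ne u}2^{\ell_w}$ vectors $z$ have $z_u=t$ and a given profile $\ell$. Let $U_k=\{w:\ell_w\ge k\}$. In the union bound, this profile contributes at most $C\,2^{-A}$, where
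$$A=\ell_u+\sum_im_i\max_{w\in S_i}\ell_w-\sum_w\ell_w=\ell_u+\sum_{k\ge1}\big(m(U_k)-|U_k|\big)\ge(1+s_u)\ell_u.$$
The inequality follows from (2) and from $u\in U_k$ for $k\le\ell_u$. Since $2^{\ell_u}\ge t$ and there are at most $C(\log t)^{d_x}$ profiles, Step 1 follows.

• **Step 2.** *The same bound holds for $\mathbb P[G_{uu}\ge t^2]$.*

We have $G_{uu}=\max\{b_u^2:\|Xb\|_2\le1\}$. Thus, if $G_{uu}\ge t^2$, some $b$ has $\|Xb\|_2\le1$ and $b_u=t$. Take $L=s_u+1$. If $\|b\|_\infty\le t^L$, then $\mathcal E(u,t,L)$ occurs. Otherwise, rescaling $b$ shows that $\mathcal E(w,t^L,1)$ occurs for some $w$. Since $s_w\ge0$, Step 1 bounds all these events as claimed.

Integrating the tail gives $\mathbb E[G_{uu}^q]<\infty$ for $2q<s_u+1$. The statement on $R_i$ follows from Proposition 1. □

### Proof of Proposition 3

For $\lambda>0$, we define
$$G=(X'X+\lambda I)^{-1},\qquad H=XGX',\qquad B=XG,$$
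$$\Theta_i=\sum_{u\in S_i}G_{uu},\qquad F_i=\sum_{r\in i}(1-H_{rr}),\qquad h_u=\operatorname{hm}(G_{uu}),$$
where $r\in i$ ranges over the rows of item $i$. Since $GX'XG\preceq G$, we have
$$\sum_rB_{ru}^2\le G_{uu}.\tag{10}$$

• **Step 1.** *We have $1/h_u\le\lambda+1+\sum_{i\sim u}\mathbb E[F_i]$.*

Let $H^{(u)}$ be the matrix $H$ computed without column $u$, and denote that column by $X_u$. The block inverse formula gives
$$1/G_{uu}=\lambda+X_u'(I-H^{(u)})X_u,\qquad H^{(u)}_{rr}=H_{rr}-B_{ru}^2/G_{uu}.$$
Since $X_u$ is independent of $H^{(u)}$,
$$\mathbb E[1/G_{uu}]=\lambda+\sum_{i\sim u}\sum_{r\in i}\mathbb E\big[1-H_{rr}+B_{ru}^2/G_{uu}\big].$$
Step 1 now follows from (10).

• **Step 2.** *We have $\mathbb E[F_i]\le1+(m_i-1)/(1+h(S_i))$.*

Let $\partial_{ru}$ denote differentiation with respect to $X_{ru}$. Direct calculation gives
$$\partial_{ru}B_{ru}=G_{uu}(1-H_{rr})-B_{ru}^2,\qquad\partial_{ru}\Theta_i=-2\sum_{w\in S_i}G_{uw}B_{rw}.$$
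Moreover, $m_i-F_i=\sum_{r\in i}\sum_{u\in S_i}X_{ru}B_{ru}$. The matrices $G$ and $B$ are bounded because $\lambda>0$, so Gaussian integration by parts yields
$$\mathbb E\frac{m_i-F_i}{1+\Theta_i}=\mathbb E\frac{F_i\Theta_i-\sum_{r\in i}\sum_{u\in S_i}B_{ru}^2}{1+\Theta_i}+2\,\mathbb E\frac{\sum_{r\in i}\sum_{u,w\in S_i}B_{ru}G_{uw}B_{rw}}{(1+\Theta_i)^2}.$$
The last term is nonnegative because $G\succ0$. The sum of squares in the preceding term is at most $\Theta_i$ by (10). Rearranging,
$$\mathbb E[F_i]\le\mathbb E\frac{m_i+\Theta_i}{1+\Theta_i}=1+\frac{m_i-1}{\operatorname{hm}(1+\Theta_i)}.$$
Inequality (9) gives $\operatorname{hm}(1+\Theta_i)\ge1+h(S_i)$, which proves Step 2.

• **Step 3.** *We have $v_u\ge g_u$ for all $u$.*

As $\lambda\downarrow0$, each $h_u$ increases to $\operatorname{hm}([(X'X)^{-1}]_{uu})\in(0,\infty)$, which we again denote by $h_u$. Steps 1 and 2 give $1/h_u\le\Psi_u(h)$, and Jensen's inequality gives $v_u\ge h_u$.

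Suppose that $\alpha=\min_uh_u/g_u<1$, and let $u$ attain the minimum. The function $\Psi_u$ is nonincreasing and satisfies $\Psi_u(\alpha g)<\Psi_u(g)/\alpha$. Therefore,
$$\frac1{\alpha g_u}=\frac1{h_u}\le\Psi_u(h)\le\Psi_u(\alpha g)<\frac{\Psi_u(g)}\alpha\le\frac1{\alpha g_u},$$
which is a contradiction. Hence, $v\ge h\ge g$, and Proposition 1 gives the bound on $R_i$. □

### Proof of Proposition 4

We use two counting identities. Classifying assignments by the slot taken by $u\in U$ gives
$$Z(U,a)=\sum_{i\sim u:\,a_i\ge1}a_i\,Z(U-u,a-e_i).\tag{11}$$
Classifying them by the occupant of one fixed slot of item $i$ gives, for $a_i\ge1$,
$$Z(U,a)=Z(U,a-e_i)+\sum_{w\in U\cap S_i}Z(U-w,a-e_i).\tag{12}$$

**Part (a).** Let $v_u(U,m)$ be the analog of $v_u$ for the design with column set $U$ and history lengths $m\in\mathbb Z_{\ge0}^n$. We prove by induction on $|U|$ that, for all $u\in U$, all $m$, and all $a$,
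$$v_u(U,m)\le\frac{Z(U-u,a)}{Z(U,a)}\quad\text{whenever }Z(U,a)>0\text{ and }a_i\le(m_i-2)_+\text{ for all }i.\tag{13}$$
These conditions ensure that the design has full column rank almost surely.

Let $W=U-u$, and let $\Pi$ be the projection on the orthogonal complement of the columns in $W$. If $W$ is empty, then $\Pi=I$ and the argument below needs no induction hypothesis. Let $E_i$ be the coordinate projection on the rows of item $i$, and put $E=\sum_{i\sim u}E_i$. Column $u$ can be written as $E\zeta$, where $\zeta$ is standard Gaussian and independent of $\Pi$. Thus,
$$1/v_u(U,m)=\operatorname{hm}\big(\|\Pi E\zeta\|^2\big).$$

• **Step 1.** *The contributions of the items are superadditive:*
$$\operatorname{hm}\big(\|\Pi E\zeta\|^2\big)\ge\sum_{i\sim u}\operatorname{hm}\big(\|\Pi E_i\zeta\|^2\big).$$

A matrix and its transpose have the same singular values. Conditional on $\Pi$, the variable $\|\Pi E\zeta\|^2$ therefore has the same law as
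$$\|E\Pi\zeta\|^2=\sum_{i\sim u}\|E_i\Pi\zeta\|^2.$$
We apply (9) to this sum. For the same reason, each summand has the law of $\|\Pi E_i\zeta\|^2$, which proves Step 1.

• **Step 2.** *If $a_i\ge1$ and $Z(W,a-e_i)>0$, then*
$$\operatorname{hm}\big(\|\Pi E_i\zeta\|^2\big)=\frac{m_i-2}{1+\sum_{w\in W\cap S_i}v_w(W,m-e_i)}.\tag{14}$$

The law of the design is invariant under orthogonal transformations of the $m_i$ rows of item $i$. Hence, $\|\Pi E_i\zeta\|^2$ has the law of $\chi^2_{m_i}\Pi_{rr}$, where $r$ is one row of item $i$ and the two factors are independent.

Let $X_\circ$ be the design with columns $W$ and row $r$ removed, and let $x'$ be the removed row. Since $Z(W,a-e_i)>0$, the matrix $X_\circ$ has full column rank almost surely. The Sherman–Morrison formula gives
$$1/\Pi_{rr}=1+x'(X_\circ'X_\circ)^{-1}x.$$
As $x$ is independent of $X_\circ$, the expectation of this expression is the denominator in (14). Since $\operatorname{hm}(\chi^2_{m_i})=m_i-2$, Step 2 follows.

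• **Step 3.** *Inequality (13) holds.*

For an item as in Step 2, we have $a_i-1\le m_i-3$, so the induction hypothesis applies to $(W,m-e_i,a-e_i)$. By (12), the denominator in (14) is at most $Z(W,a)/Z(W,a-e_i)$. Hence,
$$\operatorname{hm}\big(\|\Pi E_i\zeta\|^2\big)\ge\frac{a_i\,Z(W,a-e_i)}{Z(W,a)}.$$
This inequality is trivial when $Z(W,a-e_i)=0$. Summing over the items $i\sim u$ with $a_i\ge1$, Step 1 and (11) give $1/v_u(U,m)\ge Z(U,a)/Z(W,a)$. This completes the induction.

Taking $U=\mathcal U$ proves the first bound in (4). Summing it over $u\in S_i$ and applying (12) at $a+e_i$ proves the second.

**Part (b).** Let $D_i=\sum_{u\in S_i}\partial_u$, and define
$$P^*(z)=\prod_{i=1}^n(1+D_i)^{a_i}\prod_{u\in\mathcal U}z_u.$$
Each factor $1+D_i$ represents a slot that is empty or takes one coefficient. Therefore, $P^*(0)=Z(\mathcal U,a)$ and $\partial_uP^*(0)=Z(\mathcal U-u,a)$.

We call a pair $(P,z)$ *admissible* if $P$ is real stable, $z$ is above its roots, and $\Phi^P_u(z)\le g_u$ for all $u$. By part (a), it suffices to show that $(P^*,0)$ is admissible.

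• **Step 1.** *Let $a_i\ge1$, let $\delta$ be the indicator vector of $S_i$, and let $c=1/(1+g(S_i))$. If $(P,z)$ is admissible, then so is $\big((1+D_i)^{a_i}P,\ z-(a_i-1)c\delta\big)$.*

Put $P_k=(1+D_i)^kP$, $y_k=z-kc\delta$, and $\Lambda_k=D_iP_k/P_k$. By (F1) and (F2), each $P_k$ is real stable and has $z$ above its roots. Also, $\Lambda_0(z)\le g(S_i)$.

We apply Lemma 1 repeatedly to the polynomials $t\mapsto P_k(z+t\delta)$. It shows that $P_k$ is positive on the segment from $z$ to $y_k$ and that $\Lambda_k(y_k)\le g(S_i)$ for all $k\ge0$. By (F3), $y_k$ is above the roots of $P_k$.

Since $P_{k+1}=P_k(1+\Lambda_k)$ and $\partial_u\Lambda_k=D_i\Phi_u^{P_k}$, we obtain
$$\Phi_u^{P_{k+1}}(y_k)=\Phi_u^{P_k}(y_k)+\frac{D_i\Phi_u^{P_k}(y_k)}{1+\Lambda_k(y_k)}\le\Phi_u^{P_k}(y_k)+c\,D_i\Phi_u^{P_k}(y_k)\le\Phi_u^{P_k}(y_{k-1}).$$
The first inequality follows from the monotonicity in (F2), and the second from the convexity. Chaining these inequalities for $k=0,\dots,a_i-1$ gives
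$$\Phi_u^{P_{a_i}}(y_{a_i-1})\le\Phi_u^P(z+c\delta)\le g_u.$$
The point $y_{a_i-1}$ is above the roots of $P_{a_i-1}$, and hence of $P_{a_i}$. This proves Step 1.

• **Step 2.** *The pair $(P^*,0)$ is admissible.*

The polynomial $\prod_uz_u$ and the point $z_u=1/g_u$ form an admissible pair. Applying Step 1 to each item with $a_i\ge1$ shows that $(P^*,z^*)$ is admissible, where
$$z_u^*=\frac1{g_u}-\sum_{i\sim u}\frac{(a_i-1)_+}{1+g(S_i)}.$$
By (5), $z^*\le0$. Thus, $0$ is above the roots of $P^*$, and (F2) gives $\Phi_u^{P^*}(0)\le g_u$.

**Part (c).** We repeat the induction in part (a) under the condition $a_i\le\gamma(m_i-2)_+$. Because $\gamma\le1$, this condition is preserved when $a_i\ge1$ and both $a_i$ and $m_i$ decrease by one.

Given the columns in $W$, the nonzero entries of column $u$ are independent Gaussians with variances at least $\gamma$. By Anderson's (1955) inequality, shifting a centered Gaussian vector cannot increase the probability of a symmetric convex set. We may therefore drop the conditional means and the excess variances, which gives
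$$1/v_u(U,m)\ge\gamma\operatorname{hm}\big(\|\Pi E\zeta\|^2\big).$$
Step 1 and the rotation argument in Step 2 are unchanged. Eq. (14) holds with "$\ge$" because $\Sigma_i\preceq I$, and Step 3 then uses $\gamma(m_i-2)\ge a_i$. The bound on $\mathrm{GE}_i$ also follows from $\Sigma_i\preceq I$. The proof of part (b) concerns only the counts $Z$ and applies to any $a$. □

### Proof of Proposition 5

**Part (a).** If $g$ solves Eq. (6), then every nonempty $U$ satisfies
$$|U|=\sum_im_i\frac{g(U\cap S_i)}{1+T_i}<m(U).$$

Conversely, with $g_u=e^{t_u}$, Eq. (6) is the first-order condition of the strictly convex function
$$F(t)=\sum_im_i\log\Big(1+\sum_{u\in S_i}e^{t_u}\Big)-\sum_ut_u.$$
Let $U_s=\{u:t_u>s\}$. If $m(U)>|U|$ for all nonempty $U$, then
$$F(t)\ge\int_0^\infty\big(m(U_s)-|U_s|\big)\,ds+\sum_u(-t_u)_+\ge\|t\|_\infty.$$
Thus, $F$ has exactly one critical point.

**Part (b).** For the lower bound, let $\alpha=1/(1+2\kappa)$. For every item,
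$$\frac{m_i}{\alpha(1+T_i)}-\frac{m_i}{1+\alpha T_i}=\frac{2\kappa m_i}{(1+T_i)(1+\alpha T_i)}\ge2.$$
Summing over the nonempty set of items $i\sim u$ gives
$$\frac1{\alpha g_u}\ge\sum_{i\sim u}\Big(2+\frac{m_i}{1+\alpha T_i}\Big)\ge\Psi_u(\alpha g).$$
Proposition 3 yields $R_i\ge\alpha T_i$.

For the upper bound, let $\alpha=1/(1-3\kappa)$. Since $1+T_i\le\kappa m_i$, we have $\alpha\big(m_i-3(1+T_i)\big)\ge m_i$. Equivalently,
$$\frac{m_i-3}{1+\alpha T_i}\ge\frac{m_i}{\alpha(1+T_i)}.$$
Summing over $i\sim u$ shows that $\alpha g$ satisfies (5). Propositions 1 and 4(b) yield $R_i\le\alpha T_i$.

**Part (c).** The lower bound is in Proposition 1. For the upper bound, define $g$ by
$$1/g_u=(1-\rho^-)\sum_{i\sim u}(m_i-3)_+.$$
Then $g(S_i)=\rho_i^-/(1-\rho^-)$, so $1/(1+g(S_i))\ge1-\rho^-$ for every $i$. Hence, $g$ satisfies (5), and Propositions 1 and 4(b) complete the proof. □
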